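# A Derivative-Free Proof of the Characterization of Optimal Ridge Parameters in Multivariate Generalized Ridge Regression

Claude

*Autonomous unpublished manuscript*

### Abstract

In multivariate generalized ridge regression, the ridge parameters are often chosen by minimizing a model selection criterion (MSC) that is a function of a trace-type residual sum of squares and the generalized degrees of freedom. Ohishi (2020) showed from first-order conditions that the minimizer belongs to a one-parameter soft-thresholding class. We give a shorter proof, which uses only the intermediate value theorem and the completion of a square. The setting is unchanged: the design matrix has full column rank, and the residual covariance matrix is nonsingular. The criterion need only be continuous, and strictly increasing in the residual term. We also give a short proof of the reduction to finitely many candidates, under the original conditions on the behavior of the criterion along the class.

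**Key words:** Generalized ridge regression, Model selection criterion, Multivariate analysis, Nonnegative garrote, Ridge parameters optimization.

## 1. Introduction

Suppose that $p$ responses and $k$ explanatory variables are observed on $n>k+1$ individuals and stored in an $n\times p$ matrix $\boldsymbol Y$ and an $n\times k$ matrix $\boldsymbol X$. We work with the model

$$\boldsymbol Y=\boldsymbol 1_n\boldsymbol\mu'+\boldsymbol X\boldsymbol\Xi+\boldsymbol{\mathcal E},$$

where $\boldsymbol 1_n$ is the vector of ones, $\boldsymbol\mu$ and $\boldsymbol\Xi$ are unknown, and $\boldsymbol{\mathcal E}$ is an error matrix. Throughout, $\boldsymbol X'\boldsymbol 1_n=\boldsymbol 0_k$ and $\mathrm{rank}(\boldsymbol X)=k$. All arguments concern a fixed data set, so no distributional assumption is made.

The generalized ridge (GR) regression of Hoerl & Kennard (1970) counters multicollinearity by giving each principal direction of $\boldsymbol X$ its own ridge parameter. Its multivariate version, MGR regression, is due to Yanagihara *et al.* (2009) and Nagai *et al.* (2012). Choosing the ridge parameters by a model selection criterion (MSC) is a $k$-dimensional minimization problem. Nagai *et al.* (2012) solved it for the generalized $C_p$ ($GC_p$) criterion, and Yanagihara (2018) solved it for generalized cross-validation (GCV) with $p=1$. For $p=1$, Ohishi *et al.* (2020) treated general functions of the residual sum of squares (RSS) and the generalized degrees of freedom (GDF).

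Ohishi (2020) carried this theory over to MGR regression. We use the numbering of that report, whose journal version is Ohishi (2021). Its Theorem 1 says that, for a continuous MSC with positive partial derivatives in the trace-type RSS and the GDF, and under a condition excluding zero shrinkage, the search can be confined to a single curve. Its Theorem 2 reduces the curve to a finite set when the derivative along the curve has a suitable polynomial factor. The proof of Theorem 1 takes a minimizer, differentiates the MSC by the chain rule, and examines the boundary of the parameter cube. It then obtains a fixed-point condition involving the ratio of the two partial derivatives, and compares minima over two sets.

In this paper, one comparison replaces these steps. Any vector of ridge parameters has the same GDF as some point of the curve. That point has a strictly smaller RSS, unless it is the vector itself. The MSC is never differentiated, and the existence of a minimizer follows from the argument.

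The ingredients of this comparison are classical. For $p=1$, the curve is the path of the nonnegative garrote applied to the principal components. The fact that this path minimizes the RSS for a given sum of shrinkage factors is essentially the orthogonal-design solution of Breiman (1995). Passing from a penalized problem to a constrained one without derivatives is the idea of Everett (1963), and our penalized problem is the $GC_p$ problem of Nagai *et al.* (2012). Xiong (2010) also connected the garrote with direct minimization of criteria such as $C_p$, AIC and BIC. Our contribution is the observation that this comparison proves the theorem for the whole class of MSCs, and we are not aware of an earlier proof along these lines. None of the cited results is assumed below. We do not treat the other distances in Section 4 of Ohishi (2020).

Section 2 introduces the estimator and the class of MSCs. Section 3 states the results and applies them to two criteria. All proofs are in the Appendix, and the proof of the main theorem is Appendix A.2.

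## 2. Preliminaries

Write a singular value decomposition of $\boldsymbol X$ as $\boldsymbol X=\boldsymbol P_1\boldsymbol D^{1/2}\boldsymbol Q'$. Here $\boldsymbol P_1'\boldsymbol P_1=\boldsymbol I_k$, the matrix $\boldsymbol Q$ is orthogonal, and $\boldsymbol D=\mathrm{diag}(d_1,\dots,d_k)$ has positive diagonal entries. Given nonnegative ridge parameters $\boldsymbol\Theta=\mathrm{diag}(\theta_1,\dots,\theta_k)$, MGR regression estimates $\boldsymbol\mu$ by $\boldsymbol Y'\boldsymbol 1_n/n$ and $\boldsymbol\Xi$ by $(\boldsymbol X'\boldsymbol X+\boldsymbol Q\boldsymbol\Theta\boldsymbol Q')^{-1}\boldsymbol X'\boldsymbol Y$.

Put $\delta_j=\theta_j/(d_j+\theta_j)$, with $\delta_j=1$ standing for $\theta_j=\infty$. Let $\boldsymbol\delta=(\delta_1,\dots,\delta_k)'\in[0,1]^k$ and $\boldsymbol\Delta=\mathrm{diag}(\delta_1,\dots,\delta_k)$. Since $\boldsymbol D^{1/2}(\boldsymbol D+\boldsymbol\Theta)^{-1}\boldsymbol D^{1/2}=\boldsymbol I_k-\boldsymbol\Delta$, the fitted values are $\boldsymbol H_{\boldsymbol\delta}\boldsymbol Y$, where

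$$\boldsymbol H_{\boldsymbol\delta}=\boldsymbol J_n+\boldsymbol P_1(\boldsymbol I_k-\boldsymbol\Delta)\boldsymbol P_1',\qquad \boldsymbol J_n=\boldsymbol 1_n\boldsymbol 1_n'/n .$$

Define

$$\hat{\boldsymbol\Sigma}(\boldsymbol\delta)=\frac1n\boldsymbol Y'(\boldsymbol I_n-\boldsymbol H_{\boldsymbol\delta})^2\boldsymbol Y,\qquad \boldsymbol W=n\hat{\boldsymbol\Sigma}(\boldsymbol 0_k),\qquad \boldsymbol S=\frac{\boldsymbol W}{nb},\qquad b=1-\frac{k+1}{n},$$

and assume that $\boldsymbol W$ is nonsingular. Fit and complexity are measured by

$$r(\boldsymbol\delta)=\mathrm{tr}\big[\{n\hat{\boldsymbol\Sigma}(\boldsymbol\delta)-\boldsymbol W\}\boldsymbol W^{-1}\big],\qquad \mathrm{df}(\boldsymbol\delta)=p\,\mathrm{tr}(\boldsymbol H_{\boldsymbol\delta}).$$

The quantity $r(\boldsymbol\delta)$ is written $\mathrm{tr}(\boldsymbol B^*_{\boldsymbol\delta})$ in Ohishi (2020). Finally, let

$$\boldsymbol Z=(\boldsymbol z_1,\dots,\boldsymbol z_k)'=\boldsymbol P_1'\boldsymbol Y,\qquad s_j=\boldsymbol z_j'\boldsymbol S^{-1}\boldsymbol z_j .$$

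We assume $s_j>0$ for all $j$. This is implicit in Ohishi (2020), where $s_j$ appears as a denominator, and Remark 2 deals with $s_j=0$. The following formulas are known, and we verify them in Appendix A.1.

**Lemma 1.** *For all $\boldsymbol\delta\in[0,1]^k$, we have $n\hat{\boldsymbol\Sigma}(\boldsymbol\delta)=\boldsymbol W+\sum_{j=1}^k\delta_j^2\boldsymbol z_j\boldsymbol z_j'$ and*

$$r(\boldsymbol\delta)=\frac1{nb}\sum_{j=1}^k s_j\delta_j^2,\qquad \mathrm{df}(\boldsymbol\delta)=p\Big(1+k-\sum_{j=1}^k\delta_j\Big).\tag{2.1}$$

In particular, $(r(\boldsymbol\delta),\mathrm{df}(\boldsymbol\delta))$ lies in the rectangle $\mathcal D=[0,r_+]\times[p,p(k+1)]$, where $r_+=\sum_j s_j/(nb)$.

**Definition 1. (Class of criteria)** An MSC is a function of the form

$$\mathrm{MSC}(\boldsymbol\delta)=f\big(r(\boldsymbol\delta),\mathrm{df}(\boldsymbol\delta)\big),$$

where $f:\mathcal D\to\mathbb R$ satisfies the following conditions:

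(A1) $f$ is continuous.

(A2) For each fixed $u$, $f(r,u)$ is strictly increasing in $r$.

Ohishi (2020) requires $f$ to be continuous with positive partial derivatives on $[0,r_+]\times[p,np)$. This set contains $\mathcal D$ because $n>k+1$, and a positive partial derivative in $r$ implies (A2). Definition 1 therefore includes every criterion in that class.

## 3. Optimization of Ridge Parameters

Let $t_1\le\dots\le t_k$ be $s_1,\dots,s_k$ in increasing order, and put $t_0=0$.

**Definition 2. (Soft-thresholding class)** For $h\ge0$, let

$$\hat{\boldsymbol\delta}(h)=\big(\hat\delta_1(h),\dots,\hat\delta_k(h)\big)',\qquad \hat\delta_j(h)=\min\{1,h/s_j\},\qquad \phi(h)=\mathrm{MSC}(\hat{\boldsymbol\delta}(h)).$$

This is the class of Ohishi (2020), since $\min\{1,x\}=1-\max\{1-x,0\}$. The function $\phi$ is continuous on $[0,\infty)$ and constant on $[t_k,\infty)$, so it attains its minimum. The condition excluding zero shrinkage is

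$$\phi(v)<\lim_{h\to0}\phi(h)\quad\text{for some }v>0.\tag{3.1}$$

The main theorem is as follows (see Appendix A.2 for the proof).

**Theorem 1.** *Let $f$ satisfy* (A1) *and* (A2).

(1) *For every $\boldsymbol\delta\in[0,1]^k$, there is an $h\in[0,t_k]$ such that $\mathrm{df}(\hat{\boldsymbol\delta}(h))=\mathrm{df}(\boldsymbol\delta)$ and $\phi(h)\le\mathrm{MSC}(\boldsymbol\delta)$. The inequality is strict unless $\boldsymbol\delta=\hat{\boldsymbol\delta}(h)$.*

(2) *The MSC attains its minimum on $[0,1]^k$. Its minimizers are exactly the vectors $\hat{\boldsymbol\delta}(\hat h)$ for which $\hat h$ minimizes $\phi$ on $[0,\infty)$.*

(3) *Under* (3.1), *the minimizers of the MSC are exactly the vectors*

$$\hat{\boldsymbol\delta}(\hat h),\qquad \hat h\in\arg\min_{h>0}\phi(h).$$

Part (3) is Theorem 1 of Ohishi (2020), under weaker conditions on $f$.

**Remark 1.** Avoiding derivatives also settles a technical point. The chain rule in the earlier proof is valid for totally differentiable $f$, which covers the usual criteria, but only partial differentiability is assumed there. To see the difference, let $(r_0,u_0)$ be an interior point of $\mathcal D$, put $x=r-r_0$ and $y=u-u_0$, and take

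$$f=2(x+y)+\frac{xy}{\sqrt{x^2+y^2}},\qquad f(r_0,u_0)=0.$$

This function is continuous, and both partial derivatives exist everywhere and lie in $[1,3]$. On the line $y=-x$, however, it equals $-|x|/\sqrt2$, which is not differentiable at $x=0$. Theorem 1 covers such functions too.

**Remark 2.** Suppose that some $s_j$ vanish and that $f$ is also strictly increasing in $u$, as it is in Ohishi (2020). Set $\hat\delta_j(h)=1$ for these $j$. By (2.1), raising such a $\delta_j$ to $1$ leaves $r$ unchanged and lowers $\mathrm{df}$, so it strictly lowers the MSC. We may therefore fix these coordinates at $1$ and apply Appendix A.2 to the others. Parts (2) and (3) of Theorem 1 remain true.

**Remark 3.** For any positive definite $p\times p$ matrix $\boldsymbol A$, Lemma 1 gives

$$\mathrm{tr}\{\hat{\boldsymbol\Sigma}(\boldsymbol\delta)\boldsymbol A^{-1}\}=\frac1n\Big\{\mathrm{tr}(\boldsymbol W\boldsymbol A^{-1})+\sum_{j=1}^k(\boldsymbol z_j'\boldsymbol A^{-1}\boldsymbol z_j)\delta_j^2\Big\}.$$

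The same proof thus applies with this quantity in place of $r(\boldsymbol\delta)$ and with $s_j=\boldsymbol z_j'\boldsymbol A^{-1}\boldsymbol z_j$. This yields Corollary 1 (1) of Ohishi (2020).

It remains to minimize $\phi$. For $a=0,\dots,k-1$, put

$$R_a=(t_a,t_{a+1}],\qquad c_{1,a}=\sum_{j=1}^a t_j,\qquad c_{2,a}=\sum_{j=a+1}^k\frac1{t_j}.$$

Intervals $R_a$ that are empty because of ties are ignored. The next proposition gives $\phi$ explicitly (see Appendix A.3).

**Proposition 1.** *For $h\ge t_k$, we have $\phi(h)=f(r_+,p)$. For $h\in R_a$, we have*

$$\phi(h)=f\Big(\frac{c_{1,a}+c_{2,a}h^2}{nb},\ p(1+k-a-c_{2,a}h)\Big).$$

When the sign of the derivative of $\phi$ is governed by polynomials, finitely many evaluations suffice (see Appendix A.4).

**Theorem 2.** *Assume* (A1), (A2) *and* (3.1). *Suppose that, in the interior of each $R_a$,*

$$\frac{d}{dh}\phi(h)=\chi_a(h)\psi_a(h),$$

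*where $\chi_a$ is positive and $\psi_a$ is a polynomial. Suppose also that the function $\psi$ which equals $\psi_a$ on $R_a$ is continuous on $(0,t_k]$. Let $\mathcal H_a$ be the set of roots $h\in R_a$ of $\psi_a$ such that $\psi_a<0$ on $(h-\epsilon,h)$ for some $\epsilon>0$, and put*

$$\mathcal S=\Big(\bigcup_{a=0}^{k-1}\mathcal H_a\Big)\cup\mathcal T,\qquad \mathcal T=\begin{cases}\{t_k\}&(\psi(t_k)<0)\\ \emptyset&(\psi(t_k)\ge0)\end{cases}.$$

*Then $\mathcal S$ is finite and nonempty, and $\hat{\boldsymbol\delta}(\hat h)$ minimizes the MSC for every $\hat h\in\arg\min_{h\in\mathcal S}\phi(h)$. If every $\psi_a$ has degree at most two, then $\#(\mathcal S)\le k+1$.*

This is Theorem 2 of Ohishi (2020). We write $\psi(t_k)$ for the value $\psi_{k-1}(t_k)$ used there, so that the statement also makes sense when $t_{k-1}=t_k$.

### 3.1. Examples

We recover two known solutions. In both, $\alpha>0$ is a given penalty weight.

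#### 3.1.1. The $GC_p$ criterion

Here $f(r,u)=nb(r+p)+\alpha u$. With $h=\alpha p/2$, (2.1) gives

$$GC_p(\boldsymbol\delta)=\sum_{j=1}^k s_j(\delta_j-h/s_j)^2+\text{constant}.$$

The unique minimizer on $[0,1]^k$ is therefore $\hat{\boldsymbol\delta}(\alpha p/2)$, as found by Nagai *et al.* (2012). Every $h>0$ arises from some $\alpha$, so no point $\hat{\boldsymbol\delta}(h)$ with $h>0$ can be removed from the class.

#### 3.1.2. The extended GCV criterion

Here $f(r,u)=b(r+p)/\{1-u/(np)\}^\alpha$, which satisfies (A1) and (A2). By Proposition 1, on $R_a$,

$$\phi(h)=n^{\alpha-1}\frac{nbp+c_{1,a}+c_{2,a}h^2}{(nb+a+c_{2,a}h)^\alpha}.$$

Its derivative is $\chi_a\psi_a$, where

$$\chi_a(h)=\frac{n^{\alpha-1}c_{2,a}}{(nb+a+c_{2,a}h)^{\alpha+1}},\qquad \psi_a(h)=2h(nb+a+c_{2,a}h)-\alpha(nbp+c_{1,a}+c_{2,a}h^2).$$

By (A.2) below,

$$\psi(h)=2h\Big\{nb+\sum_{j=1}^k\hat\delta_j(h)\Big\}-\alpha\Big\{nbp+\sum_{j=1}^k s_j\hat\delta_j(h)^2\Big\},$$

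so $\psi$ is continuous. It tends to $-\alpha nbp<0$ as $h\to0$, so $\phi$ is strictly decreasing near $0$ and (3.1) holds. Theorem 2 then leaves at most $k+1$ candidates.

## References

Breiman, L. (1995). Better subset regression using the nonnegative garrote. *Technometrics*, **37**, 373–384.

Everett, H., III (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Oper. Res.*, **11**, 399–417.

Hoerl, A. E. & Kennard, R. W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics*, **12**, 55–67.

Nagai, I., Yanagihara, H. & Satoh, K. (2012). Optimization of ridge parameters in multivariate generalized ridge regression by plug-in methods. *Hiroshima Math. J.*, **42**, 301–324.

Ohishi, M. (2020). Ridge parameters optimization based on minimizing model selection criterion in multivariate generalized ridge regression. TR-No. 20-07, Hiroshima Statistical Research Group.

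Ohishi, M. (2021). Ridge parameters optimization based on minimizing model selection criterion in multivariate generalized ridge regression. *Hiroshima Math. J.*, **51**, 177–226.

Ohishi, M., Yanagihara, H. & Fujikoshi, Y. (2020). A fast algorithm for optimizing ridge parameters in a generalized ridge regression by minimizing a model selection criterion. *J. Statist. Plann. Inference*, **204**, 187–205.

Xiong, S. (2010). Some notes on the nonnegative garrote. *Technometrics*, **52**, 349–361.

Yanagihara, H. (2018). Explicit solution to the minimization problem of generalized cross-validation criterion for selecting ridge parameters in generalized ridge regression. *Hiroshima Math. J.*, **48**, 203–222.

Yanagihara, H., Nagai, I. & Satoh, K. (2009). A bias-corrected $C_p$ criterion for optimizing ridge parameters in multivariate generalized ridge regression. *Jpn. J. Appl. Statist.*, **38**, 151–172 (in Japanese).

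## Appendix

### A.1. Proof of Lemma 1

Since $\boldsymbol P_1=\boldsymbol X\boldsymbol Q\boldsymbol D^{-1/2}$, we have $\boldsymbol P_1'\boldsymbol 1_n=\boldsymbol 0_k$. Hence $\boldsymbol\Pi=\boldsymbol I_n-\boldsymbol J_n-\boldsymbol P_1\boldsymbol P_1'$ is an orthogonal projection that annihilates $\boldsymbol P_1$. From $\boldsymbol I_n-\boldsymbol H_{\boldsymbol\delta}=\boldsymbol\Pi+\boldsymbol P_1\boldsymbol\Delta\boldsymbol P_1'$, we obtain

$$n\hat{\boldsymbol\Sigma}(\boldsymbol\delta)=\boldsymbol Y'\boldsymbol\Pi\boldsymbol Y+\boldsymbol Z'\boldsymbol\Delta^2\boldsymbol Z=\boldsymbol W+\sum_{j=1}^k\delta_j^2\boldsymbol z_j\boldsymbol z_j'.$$

The formula for $r(\boldsymbol\delta)$ follows from $\boldsymbol z_j'\boldsymbol W^{-1}\boldsymbol z_j=s_j/(nb)$. The formula for $\mathrm{df}(\boldsymbol\delta)$ follows from $\mathrm{tr}(\boldsymbol H_{\boldsymbol\delta})=1+\mathrm{tr}(\boldsymbol I_k-\boldsymbol\Delta)$. ∎

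### A.2. Proof of Theorem 1

Fix $\boldsymbol\delta\in[0,1]^k$. As $h$ runs from $0$ to $t_k$, the sum $\sum_j\hat\delta_j(h)$ runs continuously from $0$ to $k$. Choose $h$ so that it equals $\sum_j\delta_j$. Then $\mathrm{df}(\hat{\boldsymbol\delta}(h))=\mathrm{df}(\boldsymbol\delta)$, and

$$nb\big\{r(\boldsymbol\delta)-r(\hat{\boldsymbol\delta}(h))\big\}=\sum_{j=1}^k s_j\Big\{\Big(\delta_j-\frac h{s_j}\Big)^2-\Big(\hat\delta_j(h)-\frac h{s_j}\Big)^2\Big\},\tag{A.1}$$

because the linear terms on the right add up to $-2h\sum_j\{\delta_j-\hat\delta_j(h)\}=0$. Now $\hat\delta_j(h)$ is the unique point of $[0,1]$ nearest to $h/s_j$. Hence (A.1) is positive unless $\boldsymbol\delta=\hat{\boldsymbol\delta}(h)$, and (A2) gives (1).

By (1), every point outside the class has a larger MSC than some point of the class. On the class, the MSC is $\phi$, which attains its minimum. This gives (2). Condition (3.1) says that $0$ does not minimize $\phi$, which gives (3). ∎

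### A.3. Proof of Proposition 1

If $h\ge t_k$, then $\hat{\boldsymbol\delta}(h)=\boldsymbol 1_k$. If $h\in R_a$, then $\hat\delta_j(h)=1$ for the $a$ indices with $s_j<h$, and $\hat\delta_j(h)=h/s_j$ for the others. In the latter case,

$$\sum_{j=1}^k\hat\delta_j(h)=a+c_{2,a}h,\qquad \sum_{j=1}^k s_j\hat\delta_j(h)^2=c_{1,a}+c_{2,a}h^2.\tag{A.2}$$

Substitution into (2.1) gives both formulas. ∎

### A.4. Proof of Theorem 2

Let $h^\star$ be the smallest minimizer of the continuous function $\phi$ on $[0,\infty)$. By Theorem 1, it suffices to show that $h^\star\in\mathcal S$ and to count the elements of $\mathcal S$. We have $h^\star>0$ by (3.1), and $h^\star\le t_k$ because $\phi$ is constant on $[t_k,\infty)$. Thus $h^\star\in R_a$ for some $a$.

The polynomial $\psi_a$ has a constant sign, possibly zero, on a short interval $(h^\star-\epsilon,h^\star)\subset R_a$. On this interval $\phi>\phi(h^\star)$, so the mean value theorem shows that the sign is negative. Hence $\psi(h^\star)\le0$.

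If $\psi(h^\star)=0$, then $h^\star\in\mathcal H_a$. If $\psi(h^\star)<0$, then $h^\star=t_k$, since otherwise the continuity of $\psi$ would make $\phi$ strictly decreasing just to the right of $h^\star$. In this case $h^\star\in\mathcal T$. Thus $h^\star\in\mathcal S$.

Each $\mathcal H_a$ is finite, because it is empty when $\psi_a$ is identically zero and otherwise consists of roots of a nonzero polynomial. If $\psi_a$ has degree at most two, then at most one of its roots has negative values immediately to its left. Then $\#(\mathcal H_a)\le1$ for each $a$, and $\#(\mathcal S)\le k+1$. ∎
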